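# Network-Wide Age of Information in Multihop Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that sends status updates to $n^L$ end nodes through an $n$-ary tree with $L$ hops, and ask how fresh all end nodes can be kept at the same time. The metric is the time average of the age of the stalest end node. Link delays are i.i.d. with a log-concave density that has at least polynomial mass near the smallest possible delay $c$. This class contains the shifted exponentials. For fixed $n\ge2$, we show that the minimum of the metric over all causal sampling, scheduling and preemption policies is
$$\gamma L-\frac{3}{2\theta}\ln L+c\log^*L+O(1),$$
where $\gamma$ and $\theta$ are explicit and $\log^*$ is the iterated logarithm. Up to a bounded error, the first two terms are the mean time needed to broadcast one update through an empty network. The third is the unavoidable cost of sending a stream of updates. The lower bound holds even for centralized policies. The upper bound is achieved by a scheme that uses only local acknowledgments and does not depend on $L$.

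## I. Introduction

Many systems act on status information that is replicated over a large number of nodes. Examples are distributed databases, content caches and fleets of cooperating vehicles. Freshness in such systems is measured by the age of information, the time since the newest update held by a receiver was generated [1], [2]. When correct operation requires every replica to be current, the relevant quantity is the largest age in the network.

For a single link, optimal preemption has been studied under general delay distributions [3], [4]. Much less is known for several hops. Reference [5] proves that preemptive last-generated, first-served scheduling is optimal when delays are exponential. For new-better-than-used delays $X$, it shows that a non-preemptive policy is within $(2L-1)E[X]$ of the optimal average age of an individual node at depth $L$. This gap has the same order as the delay of the whole path. References [6] and [7] compute the age of an individual node for given memoryless or renewal forwarding processes.

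Multicast networks with shifted exponential delays are studied in [8], where the source abandons an update once the earliest $k$ of $n$ receivers have it. Buyukates, Soysal and Ulukus [9] apply this rule in every hop of a tree and find that, at fixed depth, the age of a typical end node stays bounded as $n$ grows. The rule works by leaving slow nodes behind: a given end node receives at most a fraction $(k/n)^L$ of the updates. The largest age among the receivers is considered in [10] for a single-hop random access network, where it is identified with the broadcast delay. These works leave open how fresh an entire multihop network can be kept when delays have memory.

We answer this question for the network of [9], up to an additive constant. For fixed $n\geq 2$ and the i.i.d. log-concave delays of Section II, the minimum network-wide age over all causal policies is
$$\Delta_L^*=\gamma L-\frac{3}{2\theta}\ln L+c\log^*L+O(1). \tag{1}$$
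Here $\log^*L$ is the number of times $\ln$ must be applied to $L$ to obtain a value of at most $1$. Thus all nodes can be kept almost as fresh as a single broadcast allows, and the excess is bounded if and only if $c=0$.

The intuition for the last term is as follows. The stalest node lies at the end of an unusually slow path, on which later updates catch up with the slow one. Preempting the slow update costs at least $c$. If it is kept for $H$ hops, it holds its successors back and gives them $H$ chances to become the slowest, which costs order $\ln H$. A preemption at depth $h$ substitutes an update that is newer by order $h$, and this offsets the second cost until a depth exponential in $h$. One preemption is therefore needed for each level of a tower of exponentials.

The proofs use two published estimates for branching random walks [11], [12]. They also use three standard tools: the path expansion for tandem queues [13], the total hazard transformation [14], and the truncated derivative martingale [15]. That a free choice of switching time raises a maximum logarithmically is known for reducible multitype branching Brownian motion [16].

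## II. System Model and Age Metric

The network is a tree of depth $L$ rooted at the source, in which every node above the last level has $n\ge2$ children. We write $|v|$ for the depth of node $v$, and name each link by its receiving node. The source can generate a time-stamped update at any time. Other nodes can forward updates that they have completely received. At time $0$ every node holds an update with stamp $0$.

A link carries one transmission at a time. Each transmission takes an independent copy of a random time $X\geq0$, which is unknown until the transmission ends. A transmission may be preempted, in which case its work is lost. We assume that $X$ has a log-concave density and that, with $c$ the left endpoint of its support, there is a $\kappa>0$ such that
$$P(X\le c+\epsilon)\ge\epsilon^\kappa\quad\text{for all small }\epsilon>0. \tag{2}$$
Shifted exponential, shifted Erlang and uniform delays satisfy these assumptions. Condition (2) is needed only for the upper bound.

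A *causal policy* chooses when to generate updates and when to start and preempt transmissions, with finitely many actions in bounded time. It may use the past of the whole network, may randomize, and may treat each link separately.

The age $\Delta_v(t)$ is $t$ minus the largest stamp held by $v$. The network-wide age of a policy is
$$\Delta_L=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E\Big[\max_{|u|=L}\Delta_u(t)\Big]dt, \tag{3}$$
and $\Delta_L^*$ is its infimum over causal policies.

For $s>0$, let $D_v(s)$ be the first time at which $v$ holds a stamp of at least $s$, with $D_v(s)=s$ at the source. We call the update received at that time the *carrier* of $s$ at $v$. Let $\bar D(s)=\max_{|u|=L}D_u(s)$. The maximum in (3) is the length of the set $\{s\in(0,t]:\bar D(s)>t\}$. Hence
$$\int_0^\tau\max_{|u|=L}\Delta_u(t)\,dt=\int_0^\tau\big(\min\{\bar D(s),\tau\}-s\big)\,ds. \tag{4}$$

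Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $n$ and the law of $X$, as do the constants in $O(1)$.

## III. Building Block: One Update in an Empty Network

Let $\psi(z)=\ln E[e^{zX}]$, and define $\theta>0$ and $\gamma$ by
$$\theta\psi'(\theta)-\psi(\theta)=\ln n,\qquad\gamma=\psi'(\theta). \tag{5}$$
For a log-concave density, $\psi$ is finite exactly on an open interval containing $0$. The function $z\psi'(z)-\psi(z)$ is the relative entropy of the exponentially tilted law. It increases from $0$ to $\infty$ as that law moves to the right end of the support, so $\theta$ exists and is unique. Put
$$\phi=E[e^{\theta X}],\qquad\rho=\frac{E[e^{\theta X/2}]^2}{\phi}<1,\qquad m_\ell=\gamma\ell-\frac3{2\theta}\ln\ell,\quad m_0=0.$$
Then $n\phi=e^{\theta\gamma}$, and for $0\le\ell\le L$,
$$\gamma\ell-\frac3{2\theta}\ln(\ell+1)\le m_L-m_{L-\ell}\le\gamma\ell. \tag{6}$$

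Attach i.i.d. copies of $X$ to the links, and let $S_v$ be their sum along the path to $v$. Then $M_\ell=\max_{|v|=\ell}S_v$ is the time needed to broadcast one update over $\ell$ hops. It is the maximum of a branching random walk.

**Lemma 1.** *For all $\ell\ge0$,*
$$E|M_\ell-m_\ell|\le C, \tag{7}$$
$$C^{-1}(1+y)e^{-\theta y}\le P(M_\ell\ge m_\ell+y)\le C(1+y)e^{-\theta y},\qquad0\le y\le\sqrt\ell/\theta, \tag{8}$$
$$P(M_\ell\ge m_\ell+y)\le C(1+y^+)^3e^{-\theta y},\qquad y\in\mathbb R. \tag{9}$$

**Proof:** Bound (7) follows from [11, Thm. 3] applied to $-X$. Bound (8) is [12, Thm. 4.1] applied to the steps $\theta(X-\gamma)$. For $y>\sqrt\ell/\theta$ and $\ell\geq1$, the union bound and Markov's inequality give $\ell^{3/2}e^{-\theta y}\le(\theta y)^3e^{-\theta y}$. This and (8) give (9), the remaining cases being trivial. ∎

Let $\hat X$ have the law of $X$ reweighted by $e^{\theta X}/\phi$. It has a log-concave density and mean $\gamma$. Let $\hat y_t$ be the centered random walk with steps $\gamma-\hat X$ and $\hat y_0=0$, and let $y_v=\gamma|v|-S_v$. If $v_0,\dots,v_\ell$ is the path to $v$, then for $f\ge0$,
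$$E\sum_{|v|=\ell}e^{-\theta y_v}f(y_{v_0},\dots,y_{v_\ell})=E f(\hat y_0,\dots,\hat y_\ell). \tag{10}$$

## IV. The Nested Burst Scheme

Let $G_0$ be a large integer and $G_{k+1}=\lceil e^{\sqrt{G_k}}\rceil$. In particular, we take $G_0$ so large that $\delta=n\phi e^{-\theta G_0/2}$ satisfies
$$\delta\le\tfrac12,\qquad(1-\delta)^{-1}\le\rho^{-1/16}. \tag{11}$$

*Sampling.* A burst of order $0$ is one update followed by a pause of length $G_0$. A burst of order $k\ge1$ consists of $G_k^3$ bursts of order $k-1$ and an additional pause of length $G_k$. Its duration $T_k$ satisfies $G_k^3\le T_k\le G_k^4$. Starting at time $1$, the source follows the infinite schedule that begins with a burst of every order.

Let $g_j$ be the stamp of update $j$. Its *rank* $r(j)$ is the largest $k$ such that it is the last update of a burst of order $k$. Thus $G_{r(j)}\le g_{j+1}-g_j\le2G_{r(j)}$.

*Forwarding.* Let $h_0=0$ and $h_k=G_k^{10}$, so that $T_k\le h_k^{2/5}$ for $k\ge1$. A node of depth $\ell\in[h_k,h_{k+1})$ is in *stage* $k$. In that stage an update is *major* if its rank is at least $k$, and *minor* otherwise.

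Each node multicasts one update at a time, in order of arrival, and moves on when all $n$ children have received it. There is one exception. When a major update arrives, all waiting minor updates are discarded. A minor update in service is also preempted if $\ell\ge2h_k$, or if it has been in service for at most $c+2^{-k}$.

**Theorem 1.** *Under the assumptions of Section II, the nested burst scheme satisfies $\Delta_L\le m_L+c\log^*L+C$ for every $L$.*

We first record how the scheme behaves. Updates never overtake one another, and an update of rank at least $k$ reaches every node of depth at most $h_{k+1}$. For a minor update $i$ of stage $k$, let $\sigma(i)$ be the next major update. Both $\sigma(i)-i$ and $g_{\sigma(i)}-g_i$ are at most $T_k$.

In stage $k$, only the arrival of $\sigma(i)$ can discard or preempt $i$, and it then discards all updates between them. A carrier that changes therefore becomes major. Along any path, the carrier of $g_j$ changes at most once per stage, and never in stage $0$.

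We say that $j$ is *blocked* at $v$ if the carrier of $g_j$ has to wait at $v$. It is *exposed* at $v$ if that carrier is minor and $|v|\in[2h_k,h_{k+1})$ for some $k\ge1$. In either case, $j$ is *disturbed* at $v$.

Each update is sent at most once on each link, so we attach an independent delay $X_{w,i}$ to every link $w$ and update $i$. Let $\mathcal G_\ell$ be the $\sigma$-field generated by the delays of the first $\ell$ hops. It determines all arrivals up to depth $\ell$.

**Lemma 2.** *Fix $j$. There are $\mathcal G_{|w|}$-measurable variables $\eta_w\ge0$ with the following properties. Given $\mathcal G_\ell$, the family $\{\eta_w:|w|=\ell+1\}$ is stochastically dominated by i.i.d. copies of $X$. If $u$ is a descendant of $v$ in stage $k$, and $j$ is not disturbed on the path from $v$ to the parent of $u$, then*
$$D_u(g_j)\le D_v(g_j)+\sum\eta_w+ck+1,$$
*where the sum is over the links from $v$ to $u$.*

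**Proof:** Consider a node of depth $\ell$ in stage $k'$, with carrier $i$. Condition on $\mathcal G_\ell$ and on the delays of updates older than $i$ on its outgoing links. This determines whether $j$ is disturbed there. If it is, set $\eta_w=0$ for the children $w$.

Otherwise $i$ enters service on arrival. If $i$ is major, or if $\sigma(i)$ arrives more than $c+2^{-k'}$ later, set $\eta_w=X_{w,i}$. In the remaining case, $\sigma(i)$ arrives after a known time $a\le c+2^{-k'}$ and enters service at once. Set $\eta_w=X_{w,i}$ if $X_{w,i}\le a$, and $\eta_w=X_{w,\sigma(i)}$ if not.

These variables are conditionally independent. The event $\eta_w>x$ implies $X_{w,i}>x$ when $x<a$, and $X_{w,\sigma(i)}>x$ when $x\ge a$. This proves the domination. The hop takes time $\eta_w$, plus at most $c+2^{-k'}$ if the carrier changes, and there is at most one change per stage. ∎

It remains to show that disturbances are rare on slow paths. Fix a path from the source to an end node. For its node at depth $t$, write $D_t^j$ for $D_v(g_j)$. Let $X_{t,i}$ be the delay of update $i$ on the next link of the path, and $\bar X_{t,i}$ its largest delay on the $n$ outgoing links. Then $E[e^{\theta\bar X_{t,i}}]\le n\phi$. For an event $\mathcal A$, define the weight
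$$\Psi_\ell(j;\mathcal A)=\phi^{-\ell}E\big[e^{\theta(D_\ell^j-g_j)};\mathcal A\big].$$
Let $W_\ell$ be the supremum of $\Psi_t(j;\mathcal A)$ over $t\le\ell$, $j$ and $\mathcal A$. The next lemma shows that a minor update is unlikely to be slow and still remain ahead of the next major update.

**Lemma 3.** *Let $i$ be minor in stage $k\ge1$. Let $h_k\le a<b\le\min\{\ell,h_{k+1}\}$ with $b-a\ge\ell/8$, and let $V$ be the total waiting time of $\sigma(i)$ at depths $a,\dots,b-1$. For $z\ge0$,*
$$\Psi_\ell(i;\ i\text{ reaches depth }\ell,\ V\le z)\le W_\ell\,e^{\theta(T_k+z)/2}\rho^{\ell/16}. \tag{12}$$
*Consequently, for any update $i$ and any $\ell\ge4h_{r(i)+1}$,*
$$\Psi_\ell(i;\ i\text{ reaches depth }\ell)\le W_\ell\,e^{\theta\sqrt\ell}\rho^{\ell/16}. \tag{13}$$

**Proof:** Write $\sigma=\sigma(i)$ and $p_\ell=i$. Going backwards, let $p_t\le p_{t+1}$ be the update that opens the busy period in which $p_{t+1}$ is served at depth $t$. Then
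$$D_{t+1}^{p_{t+1}}\le D_t^{p_t}+Y_t,\qquad Y_t=X_{t,p_{t+1}}+\sum_{p_t\le p<p_{t+1}}\bar X_{t,p}.$$
We also have $D_b^{p_b}\le D_b^\sigma=D_a^\sigma+V+\sum_{t=a}^{b-1}X_{t,\sigma}$. Averaging the two bounds on $D_b^{p_b}$ gives, on the event in (12),
$$D_\ell^i\le\frac12\Big(D_a^{p_a}+D_a^\sigma+z+\sum_{t=a}^{b-1}(Y_t+X_{t,\sigma})\Big)+\sum_{t=b}^{\ell-1}Y_t.$$

Now fix a deterministic sequence $p_a\le\dots\le p_\ell=i$, and let $d=i-p_a$. By the Cauchy–Schwarz inequality,
$$E\,e^{\theta(D_a^{p_a}+D_a^\sigma)/2}\le W_\ell\,\phi^a e^{\theta g_i}e^{\theta(T_k-dG_0)/2}.$$
The remaining delay variables are independent of each other and of $\mathcal G_a$. They contribute a factor of at most $(\rho\phi)^{b-a}\phi^{\ell-b}(n\phi)^d$. The sequence therefore has weight at most $W_\ell e^{\theta(T_k+z)/2}\rho^{b-a}\delta^d$. The sum of $\delta^d$ over all sequences is $(1-\delta)^{-(\ell-a)}$, so (11) gives (12).

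For (13), take the largest $k$ with $4h_k\le\ell$. Set $a=2h_k$ and $b=\min\{\ell,h_{k+1}\}$, so that $b-a\ge b/2\ge\ell/8$. At these depths $\sigma$ can wait only behind another major update. That update would be older than $i$, so $i$ would still be waiting and would be discarded. Hence $V=0$ if $i$ reaches depth $\ell$, and (12) applies with $z=0$. ∎

At depths in $[h_k,2h_k)$, major updates do wait for minor ones. The following lemma, proved in Section VII, shows that they wait little.

**Lemma 4.** *Let $h=h_k$ with $k\ge1$, let $i$ be minor in stage $k$, and let $V$ be the total waiting time of $\sigma(i)$ at depths $h,\dots,2h-1$. Let $Q$ be the law obtained by replacing $X_{t,i}$, $h\le t<2h$, with independent copies of $\hat X$. Then*
$$Q\big(i\text{ reaches depth }2h,\ V>h^{5/6}\mid\mathcal G_h\big)\le Ch^{-7}.$$

**Lemma 5.** *Let $B_\ell=\sup_j\Psi_\ell(j;\ j\text{ is disturbed at depth }\ell-1)$. Then $B_\ell\le C\ell^{-6}$.*

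**Proof:** *Blocking.* Suppose $j$ is blocked at depth $\ell$, with carrier $i$. The current busy period was opened by some $p<j$, and
$$D_{\ell+1}^j\le D_\ell^p+\sum_{p\le p'<j}\bar X_{\ell,p'}+\bar X_{\ell,i}+\bar X_{\ell,\sigma(i)},$$
where the last term is omitted if $i$ is major. The index $i\ge j$ is $\mathcal G_\ell$-measurable, and $g_j-g_p\ge G_{r(p)}+(j-p-1)G_0$. Since $n\phi e^{-\theta G_0}\le1/2$, summing over $p$ bounds the weight of this event by
$$C\sup_p e^{-\theta G_{r(p)}}\Psi_\ell(p;\ p\text{ reaches depth }\ell).$$
If $\ell\ge4h_{r(p)+1}$, we use (13). Otherwise $\ell+1\le C\exp(10\sqrt{G_{r(p)}})$, so $e^{-\theta G_{r(p)}}\le C(\ell+1)^{-8}$. Thus
$$\Psi_{\ell+1}(j;\ j\text{ is blocked at depth }\ell)\le CW_\ell(\ell+1)^{-8}. \tag{14}$$

*Exposure.* Let $h=h_k$ and $\ell\in[2h,h_{k+1})$. We show that
$$\Psi_\ell(j;\ \text{the carrier at depth }\ell\text{ is minor})\le CW_\ell(\ell+1)^{-7}. \tag{15}$$
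On this event the carrier $i$ is the same at all depths from $h$ to $\ell$, and $j\le i<\sigma(j)$. There are at most $T_k\le\sqrt\ell$ choices of $i$. Replacing $g_j$ by $g_i$ in the weight costs a factor of at most $e^{\theta T_k}$. For $\ell\ge4h$, (15) thus follows from (13).

For $\ell<4h$, let $V$ be as in Lemma 4. There are three cases.

- If $V\le h^{5/6}$, apply (12) with $a=h$ and $b=2h$. The weight is $W_\ell$ times a factor exponentially small in $h$.
- If $j$ is blocked at a depth in $[h,\ell)$, let $t$ be the last such depth. Then $D_\ell^j=D_{t+1}^j+\sum_{t<t'<\ell}X_{t',i}$. Summing (14) over $t$ gives a weight of at most $CW_\ell h^{-7}$.
- Otherwise $D_\ell^j=D_h^j+\sum_{h\le t<\ell}X_{t,i}$ and $V>h^{5/6}$. Condition on $\mathcal G_h$ and change measure to $Q$. By Lemma 4, the weight is at most $CW_hh^{-7}$.

This proves (15). If $j$ is exposed but not blocked, the next hop takes at most $\bar X_{\ell,i}+\bar X_{\ell,\sigma(i)}$. Together with (14), this gives
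$$B_{\ell+1}\le CW_\ell(\ell+1)^{-7}. \tag{16}$$

*Recursion.* Let $\Sigma_\ell=1+\sum_{t=1}^\ell B_t$, and let $k$ be the stage of depth $\ell$. Splitting according to the last disturbance and using Lemma 2,
$$W_\ell\le e^{\theta(ck+1)}\Sigma_\ell\le C(\ell+1)\Sigma_\ell.$$
By (16), $\Sigma_{\ell+1}\le(1+C(\ell+1)^{-6})\Sigma_\ell$. Hence $\Sigma_\ell$ is bounded, and (16) gives the lemma. ∎

**Proof of Theorem 1:** Let $K$ be the stage of depth $L$. The numbers $z_k=\sqrt{G_k}/4$ satisfy $z_{k+1}\ge e^{z_k}$, so $K\le\log^*L$.

Fix $j$ and $x\ge0$. For each end node, let $w$ be the node that follows the last disturbance on its path, or the source if there is none. By Lemma 2, given $\mathcal G_{|w|}$, the largest sum of the variables $\eta$ from $w$ to an end node is stochastically at most $M_{L-|w|}$. For $|w|=\ell$ and any value $Y\geq0$ of $D_w(g_j)-g_j$, bounds (6) and (9) give
$$P(M_{L-\ell}\ge m_L+x-Y)\le C(1+x)^3e^{-\theta x}(\ell+1)^{9/2}e^{\theta Y}(n\phi)^{-\ell}.$$
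We sum over the $n^\ell$ choices of $w$ and over $\ell$:
$$P\big(\bar D(g_j)-g_j>m_L+cK+1+x\big)\le C(1+x)^3e^{-\theta x}\Big(1+\sum_{\ell=1}^L(\ell+1)^{9/2}B_\ell\Big).$$
The sum is bounded by Lemma 5. Thus $E[\bar D(g_j)-g_j]\le m_L+cK+C$.

For $s\in(g_{j-1},g_j]$ we have $\bar D(s)=\bar D(g_j)$. By (4), it remains to bound the time average of $g_j-s$. For $k\ge1$, at most $2\tau/T_k$ updates of rank $k$ are generated by time $\tau$. The pause after each contributes at most $2G_k^2$ to the integral. The average is therefore at most $G_0+\sum_{k\ge1}4/G_k\le C$. ∎

## V. Lower Bound for All Causal Policies

**Theorem 2.** *If $n\ge2$ and $X$ has a log-concave density, then every causal policy satisfies $\Delta_L\ge m_L+c\log^*L-C$ for every $L$.*

Fix a policy. We may assume that $\bar D(s)<\infty$ almost surely for each $s$, since otherwise $\Delta_L=\infty$. Replacing the content of every transmission by the freshest update available to its sender, while keeping all starting and preemption times, cannot increase any age. We assume this has been done. The stamps sent on each link are then nondecreasing.

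We first find a branching random walk inside the controlled network. Let $\Lambda(x)=-\ln P(X>x)$. This function vanishes on $[0,c]$ and is convex [17], so both $\Lambda$ and $\Lambda(c+\cdot)$ are superadditive. Let $x_1,x_2,\dots$ be the durations, up to time $D_w(s)$, of the transmissions to $w$ with stamp at least $s$. Define
$$\xi_w(s)=\Lambda^{-1}\Big(\sum_i\Lambda(x_i)\Big).$$
Let $S_v(s)$ be the sum of $\xi_w(s)$ along the path to $v$, and let
$$R_v(s)=D_v(s)-s-S_v(s).$$

For $s'>s$, let $U(s,s')$ be the set of nodes other than the source at which the carrier of $s$ has stamp less than $s'$. If a node is in this set, so are its ancestors other than the source.

**Lemma 6.**

*(a) For any deterministic choice of a stamp $s_w$ for each link, the variables $\xi_w(s_w)$ are i.i.d. copies of $X$.*

*(b) For $s'\ge s$, the variables $\xi(s')$ on the links below $w$ are independent of the history up to time $D_w(s)$.*

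*(c) For $s'>s$, there are variables $\zeta_w$ with $\zeta_w=\xi_w(s')$ on the event $w\in U(s,s')$. The family in (a) remains i.i.d. when $\zeta_w$ is added for every $w$ with $s_w=s$.*

*(d) If $w$ is a child of $v$, then $R_w(s)\ge R_v(s)\ge0$. If $v$ is not the source and the carriers of $s$ at $v$ and $w$ differ, then $R_w(s)\ge R_v(s)+c$.*

**Proof:** We use the argument behind the total hazard transformation [14]. Consider finitely many stopping times $\tau_i\le\infty$ with continuous compensators $A_i$, no two of which are equal and finite. For $z_i\ge0$, the process
$$\prod_i(1+z_i)^{\mathbf 1\{\tau_i\le t\}}e^{-z_iA_i(t)}$$
is a bounded martingale. Let $Z_i=A_i(\infty)$, increased by an independent unit exponential if $\tau_i=\infty$. Letting $t\to\infty$ gives $E\prod_ie^{-z_iZ_i}=\prod_i(1+z_i)^{-1}$. Hence the $Z_i$ are i.i.d. unit exponentials, and the $\Lambda^{-1}(Z_i)$ are i.i.d. copies of $X$.

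The compensator of $D_w(s)$ is the hazard accumulated by transmissions to $w$ with stamp at least $s$, and its final value is $\Lambda(\xi_w(s))$. Different links almost surely never deliver simultaneously. This proves (a).

In (b), the compensators vanish until $D_w(s)$, so the same calculation holds conditionally on the history at that time.

For (c), add the stopping time that equals $D_w(s')$ if $w\in U(s,s')$ and is infinite otherwise. It never equals $D_w(s)$. Its compensator is the hazard of transmissions with stamp at least $s'$ between $D_w(s)$ and $D_w(s')$. When $w\in U(s,s')$, no such transmission precedes $D_w(s)$. The resulting variable $\zeta_w$ then equals $\xi_w(s')$.

For (d), the transmissions that define $\xi_w(s)$ occupy disjoint parts of $[D_v(s),D_w(s)]$. Superadditivity gives $\xi_w(s)\le D_w(s)-D_v(s)$. Now suppose the carriers differ. Receptions at $v$ are at least $c$ apart, so the last transmission starts a time $a\ge c$ after $D_v(s)$. It lasts a time $b\ge c$. Then
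$$\Lambda(\xi_w(s))\le\Lambda(a)+\Lambda(b)\le\Lambda(a+b-c),$$
so $\xi_w(s)\le D_w(s)-D_v(s)-c$. ∎

Part (d) is the cost of replacing a carrier. The next lemma gives the cost of keeping it.

Let $\beta=8+2\theta$. Given $h$, put $x=h^\beta$ and $H=\lceil e^{x^2}\rceil$. Fix $s<s'$, and write $S_v=S_v(s)$ and $U=U(s,s')$. Let $M(w)$ and $M'(w)$ be the largest sums of $\xi(s)$ and $\xi(s')$, respectively, from $w$ to an end node. Define two events:

- $F$: some end node $u$ has $S_u\ge m_L-\ln h$, and its ancestor at depth $H$ is in $U$.
- $F^+$: some node $w$ has $|w|\le H$, $S_w\le\gamma H$ and $S_w+M'(w)\ge m_L+x$.

**Lemma 7.** *Let $h$ exceed a suitable constant, and let $L\ge H^3$. If $P(F)\ge1/h$, then $P(F^+)\ge h^{-5-2\theta}$.*

**Proof:** Put $q=\lfloor\sqrt H\rfloor$, $A=(2/\theta)\ln h$ and $y_v=\gamma|v|-S_v$. Call $w$ *admissible* if $|w|\in\{q,2q,\dots,q^2\}$, if $y_w\ge x$, and if $y_v\ge-A$ along the path to $w$. Let
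$$\omega_w=y_we^{-\theta y_w}\mathbf 1\{w\text{ is admissible}\}.$$
Let $N$ count the admissible $w\in U$ with $S_w+M'(w)\ge m_L+x$. Then $N>0$ implies $F^+$.

For $\ell\le H$ we have $m_L-m_{L-\ell}=\gamma\ell+O(1)$. An admissible $w$ has $x\le y_w\le\gamma H$, so (8) applies. Given the history up to $D_w(s)$, Lemma 6(b) shows that for admissible $w$,
$$P(S_w+M(w)\ge m_L-\ln h)\asymp h^\theta\omega_w,\qquad P(S_w+M'(w)\ge m_L+x)\asymp e^{-\theta x}\omega_w. \tag{17}$$
Here $\asymp$ means equality up to a factor $C$. This history determines $\omega_w$ and whether $w\in U$.

*First moment.* Fix $\ell\in\{q,2q,\dots,q^2\}$. On $F$, some $w\in U$ of depth $\ell$ has $S_w+M(w)\ge m_L-\ln h$. We first bound the probability that such a $w$ is not admissible.

The maximal inequality for the martingale $\sum_{|v|=t}e^{-\theta y_v}$ shows that some $y_v$ is below $-A$ with probability at most $e^{-\theta A}=h^{-2}$. By (9), (10) and the Berry–Esseen theorem, nodes with $-A\le y_w<x$ contribute probability at most
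$$Cx^3h^\theta P(-A\le\hat y_\ell<x)\le Cx^4h^\theta/\sqrt q\le h^{-2}.$$
Hence (17) gives
$$\frac1h\le\frac2{h^2}+Ch^\theta E\sum_{|w|=\ell}\omega_w\mathbf 1\{w\in U\}.$$
Summing over $\ell$ and using the second part of (17),
$$E[N]\ge C^{-1}qe^{-\theta x}h^{-1-\theta}\ge1. \tag{18}$$

*Second moment.* Consider distinct nodes $w$ and $w'$ at admissible depths. Suppose first that neither is an ancestor of the other. Apply Lemma 6(a) with stamp $s$ on the paths to them and stamp $s'$ below them, and drop the requirement that they lie in $U$. By (8), both are counted with probability at most
$$Ce^{-2\theta x}E[\omega_w\omega_{w'}]. \tag{19}$$

Now let $w$ be an ancestor of $w'$. If both are counted, then $w'\in U$, so $\xi(s')=\zeta$ on the segment from $w$ to $w'$. By Lemma 6(c), the following variables are jointly i.i.d.: $\xi(s)$ on the path to $w'$, $\zeta$ on the segment, and $\xi(s')$ on all other links below $w$.

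Using $\zeta$ on the segment and $\xi(s')$ elsewhere, let $\tilde M$ be the largest sum from $w$ to an end node that is not below $w'$. It is stochastically at most $M_{L-|w|}$. Also, $\tilde M$, $M'(w')$ and the variables $\xi(s)$ on the path are independent. So (19) again bounds the probability that both nodes are counted and $M'(w)$ is attained outside the subtree of $w'$.

If instead $M'(w)$ is attained below $w'$, average the two inequalities that make $w$ and $w'$ count. This gives
$$M'(w')\ge m_L-Y,\qquad Y=S_w+\tfrac12\sum_{\text{segment}}(\xi(s)+\zeta).$$
By (9), this has probability at most
$$CH^3e^{-\theta\gamma|w'|}E[e^{\theta Y}]=CH^3n^{-|w'|}\rho^{|w'|-|w|}.$$
The sum over all such pairs is at most $Cq^2H^3\rho^q\le1$.

We show in Section VII that for every $\ell$,
$$E\Big[\Big(\sum_{|w|=\ell}\omega_w\Big)^2\Big]\le Ce^{\theta A}=Ch^2. \tag{20}$$
By the Cauchy–Schwarz inequality, the terms (19) therefore sum to at most $Cq^2e^{-2\theta x}h^2$. With (18), we obtain
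$$E[N^2]\le E[N]+1+Cq^2e^{-2\theta x}h^2\le Ch^{4+2\theta}E[N]^2.$$
The lemma follows from $P(N>0)\ge E[N]^2/E[N^2]$. ∎

**Proof of Theorem 2:** Let $H_1$ be a large integer and $H_{j+1}=\lceil\exp(H_j^{2\beta})\rceil$. We may assume $L\ge H_2^3$. Let $K$ be the largest index with $H_{K+1}^3\le L$. The numbers $z_j=H_j^{4\beta}$ satisfy $z_{j+1}\le e^{z_j}$, and $L<z_{K+2}$. Hence $K\ge\log^*L-C$.

For $1\le j\le K$, let $F_j(s)$ and $F_j^+(s)$ be the events of Lemma 7 with $h=H_j$ and $s'=s+H_j^2$. Write $M_\ell(s)=\max_{|v|=\ell}S_v(s)$. Let $I_j(s)$ be the indicator that
$$F_j(s)\text{ does not occur},\qquad M_L(s)\ge m_L-\ln H_j,\qquad M_{H_j}(s)\le2\gamma H_j.$$
By (7) and Markov's inequality,
$$1-E[I_j(s)]\le P(F_j(s))+C/\ln H_j+e^{-\theta\gamma H_j}. \tag{21}$$

*Each indicator costs $c$.* Let $u$ be an end node, and let $w$ be an ancestor with $|w|\le H_i$. Let $0\le r\le\min\{H_i,R_w(s)\}$. Suppose that $S_u(s)\ge m_L-\ln H_j$ for every $j\ge i$ with $I_j(s)=1$. We claim that
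$$R_u(s)\ge r+c\sum_{j=i}^KI_j(s). \tag{22}$$
Take such a $j$, and let $v$ and $v'$ be the ancestors of $u$ at depths $H_j$ and $H_{j+1}$. Since $F_j(s)$ does not occur, the carrier at $v'$ has stamp at least $s+H_j^2$. If it differs from the carrier at $v$, Lemma 6(d) gives $R_{v'}(s)\ge R_v(s)+c$. If it is the same, then $D_v(s)\ge s+H_j^2$, so
$$R_{v'}(s)\ge R_v(s)\ge H_j^2-2\gamma H_j\ge r+cj.$$
Since $R$ is nondecreasing along the path, induction on $j$ proves (22).

*Choice of a scale.* Fix a horizon $\tau$, and let $p_j=\tau^{-1}\int_0^\tau P(F_j(s))\,ds$. Let $J$ be the largest $j\le K$ with $p_j\ge2/H_j$, or $0$ if there is none. Put $I(s)=\sum_{j=J+2}^KI_j(s)$. Applying (22) with $r=0$ to the end node that attains $M_L(s)$ gives
$$\bar D(s)-s\ge M_L(s)+cI(s). \tag{23}$$

If $J\ge1$, put $d=H_J^2$ and $x=H_J^\beta$. Suppose that $s>d$ and that $F_J^+(s-d)$ occurs. Then there are a node $w$ with $|w|\le H_{J+1}$ and an end node $u$ below it such that
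$$S_w(s-d)\le\gamma H_{J+1},\qquad S_w(s-d)+S_u(s)-S_w(s)\ge m_L+x.$$
In particular, $S_u(s)\ge m_L+x-\gamma H_{J+1}$. Since $D_w(s)\ge D_w(s-d)\ge s-d+S_w(s-d)$, we also have
$$R_w(s)\ge r:=\big(m_L+x-d-S_u(s)\big)^+.$$
Here $r\le\gamma H_{J+1}\le\ln H_{J+2}$. Thus (22) applies with $i=J+2$, and
$$\bar D(s)-s\ge m_L+x-d+cI(s). \tag{24}$$

*Averaging.* Together, (23) and (24) give
$$\bar D(s)-s\ge m_L-|M_L(s)-m_L|+cI(s)+(x-d)\mathbf 1\{F_J^+(s-d)\}, \tag{25}$$
where the last term is omitted if $J=0$ or $s\le d$. The right side has a deterministic upper bound that does not depend on $\tau$. The truncation in (4) and the shift by $d$ therefore change its time average by $o(1)$ as $\tau\to\infty$.

By (21) and the choice of $J$, the time average of $E[I(s)]$ is at least $K-J-C$. If $J\ge1$, then $P(F_J(s))\ge1/H_J$ on at least a fraction $1/H_J$ of $(0,\tau]$. By Lemma 7, the last term of (25) then has average at least
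$$(H_J^\beta-H_J^2)H_J^{-6-2\theta}-o(1)\ge cJ-o(1).$$
With (4) and (7), we conclude that $\Delta_L\ge m_L+cK-C$. ∎

Theorems 1 and 2, together with (7), give (1).

**Corollary 1.** *For fixed $n\ge2$ and i.i.d. link delays with a log-concave density satisfying (2),*
$$\Delta_L^*=E[M_L]+c\log^*L+O(1)=\gamma L-\frac3{2\theta}\ln L+c\log^*L+O(1).$$
*The nested burst scheme is within a constant of $\Delta_L^*$ for all $L$ simultaneously.*

**Corollary 2.** *For shifted exponential $(\lambda,c)$ delays, let $z>1$ solve $z-1-\ln z=\ln n$. Then*
$$\Delta_L^*=\Big(c+\frac z\lambda\Big)L-\frac{3z}{2\lambda(z-1)}\ln L+c\log^*L+O(1).$$

**Proof:** Here $\psi(\theta)=c\theta-\ln(1-\theta/\lambda)$. Substitute $z=\lambda/(\lambda-\theta)$ in (5). ∎

## VI. Numerical Results

Table I evaluates the coefficients of Corollary 2 for $(\lambda,c)=(1,1)$, the main example of [9]. The mean link delay is $2$. Already in a binary tree, the stalest end node ages by $3.68$ per hop under the best policy. This coefficient grows like $\ln n$.

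| $n$ | $\gamma$ | $\theta$ | $3/(2\theta)$ |
|---|---|---|---|
| 2 | 3.68 | 0.63 | 2.39 |
| 10 | 5.89 | 0.80 | 1.89 |
| 100 | 8.64 | 0.87 | 1.73 |
| 500 | 10.46 | 0.89 | 1.68 |

*Table I. Coefficients of the minimum network-wide age for shifted exponential $(1,1)$ delays.*

The parameters of the nested burst scheme were chosen to simplify the proof, and its additive constant is large. The results describe the dependence on $L$ and do not provide a tuned design for shallow trees.

## VII. Appendix: Proofs of Lemma 4 and Bound (20)

**Proof of Lemma 4:** We may assume that $k$ is large. Write $\sigma=\sigma(i)$ and $\epsilon=2^{-k}$. Say that there is a *trial* at depth $t$ if $\sigma$ arrives while some $p\in[i,\sigma)$ is in service, and does not preempt it. Then $\sigma$ waits for at most $\bar X_{t,p}$.

If $i$ reaches depth $2h$, these are the only waits of $\sigma$ at depths in $[h,2h)$. Indeed, if $\sigma$ found an update older than $i$, then $i$ would be waiting and would be discarded.

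A trial at depth $t\le2h-2$ *succeeds* if
$$X_{t,p}=\bar X_{t,p},\qquad X_{t,\sigma}\le c+\epsilon,\qquad X_{t+1,p}>c+\epsilon.$$
In that case $\sigma$ reaches depth $t+1$ at most $c+\epsilon$ after $p$. It discards or preempts $p$ there, and $p$ does not reach depth $t+2$. Among the trials at depths of one parity, at most $T_k\le h^{2/5}$ can therefore succeed.

Given $\mathcal G_t$ and the delays at depth $t$ of updates older than $p$, a trial with $p$ is either impossible or is an event $\{\bar X_{t,p}>a\}$ with $a$ known. Given this event, the first condition has probability at least $1/n$. For $p\ne i$ this is symmetry. For $p=i$ it follows from
$$E[e^{\theta X_{t,i}};X_{t,i}=\bar X_{t,i}>a]=\tfrac1nE[e^{\theta\bar X_{t,i}};\bar X_{t,i}>a]\ge\tfrac1nE[e^{\theta X_{t,i}};\bar X_{t,i}>a].$$
The other two conditions involve independent delays. They have probabilities at least $\epsilon^\kappa$, by (2), and at least $1/2$. So, given $\mathcal G_t$, a trial succeeds with probability at least $2^{-\kappa k}/(2n)\ge h^{-1/20}$. Its outcome is $\mathcal G_{t+2}$-measurable.

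The probability of at least $\sqrt h/3$ trials of one parity is thus at most
$$P\Big(\mathrm{Bin}\big(\lceil\sqrt h/3\rceil,h^{-1/20}\big)\le h^{2/5}\Big)\le\exp(-h^{9/20}/24),$$
by the Chernoff bound. Since $X$ and $\hat X$ have exponential tails, all $\bar X_{t,p}$ with $h\le t<2h$ and $i\le p<\sigma$ are at most $h^{1/3}$, except with probability $ChT_k\exp(-h^{1/3}/C)$. Outside these exceptional events there are at most $\sqrt h$ trials, and their total waiting time is at most $h^{5/6}$. ∎

**Proof of (20):** Start the walk $\hat y$ at any $a\ge0$, and let $\nu$ be the first time it is negative. Since $\hat X$ has a log-concave density, its excess over any nonnegative level is stochastically at most $\hat X$. The overshoot $-\hat y_\nu$ is therefore stochastically at most $\hat X$, conditionally on $\nu$ and the earlier steps. Optional stopping gives
$$E_a[\hat y_t;\nu>t]\le a+\gamma. \tag{26}$$

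Choose $\epsilon\in(0,\theta)$ with $E[e^{\epsilon\hat X}]<\infty$, and let $\chi=E[e^{\epsilon(\hat X-\gamma)}]>1$. Telescoping gives, for every $T$,
$$(\chi-1)\sum_{t<T}E_a[e^{-\epsilon\hat y_t};\nu>t]=E_a[e^{-\epsilon\hat y_{\nu\wedge T}}]-e^{-\epsilon a}\le E[e^{\epsilon\hat X}]. \tag{27}$$

Call a node *good* if $y\ge-A$ along its path. The sum in (20) is at most
$$Z=\sum_{|w|=\ell,\ w\text{ good}}(y_w+A)e^{-\theta y_w}.$$
By (10) and (26), given the path to a good node $v$, its descendants contribute at most $(y_v+A+\gamma)e^{-\theta y_v}$ to $Z$ in expectation. The contributions through different children of $v$ are conditionally independent. Splitting pairs of nodes according to their last common ancestor, and using (10) again,
$$E[Z^2]\le E\sum_{|v|\le\ell,\ v\text{ good}}(y_v+A+\gamma)^2e^{-2\theta y_v}=e^{\theta A}\sum_{t\le\ell}E_A\big[(\hat y_t+\gamma)^2e^{-\theta\hat y_t};\nu>t\big].$$
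By (27), this is at most $Ce^{\theta A}$. ∎

## VIII. Conclusions

We determined, up to an additive constant, the minimum time-average age of the stalest end node in a multicast tree of fixed degree, for i.i.d. log-concave link delays satisfying (2). It exceeds the mean broadcast time of a single update by $c\log^*L+O(1)$. No causal policy avoids this excess, and nested bursts with local preemption attain it. Centralized control therefore improves on local control by at most a constant, whatever the depth.

Our constants depend on $n$ and on the delay distribution. Bounds that are uniform in $n$ remain open, as does the case of heavy-tailed delays, where restarting a transmission can shorten it.
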